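\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{lem}{Lemma}
\newtheorem{prp}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\newtheorem*{example*}{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\allowdisplaybreaks

\begin{document}
\title{A Quantum Multiparty Packing Lemma\\for Nonunique Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver in a network often wants only some of the messages packed into its system. The quantum multiparty packing lemma of Ding, Gharibyan, Hayden, and Walter requires every message whose codebook the receiver uses to be decoded or correctly guessed. We remove this requirement. For independent uniform messages and finite-dimensional encoding systems, classical or quantum, we show that a single measurement recovers each subset of the messages with a one-shot error bound that involves only the error patterns affecting that subset. For memoryless channels the bound yields Gallager's random coding exponents, expressed through the sandwiched R\'enyi divergence, so nothing is lost in the exponent when the channel is classical. The sandwiched divergence is forced in the following sense. For every classical-quantum channel, input distribution, and rate, an interferer with polynomially many messages, acting unitarily on the output block, can bring the exponent of i.i.d.\ random codes down to exactly this value. A second bound controls the error by a geometric mean of the terms for wanted and unwanted messages, and an example attains it up to a constant factor. We apply the lemma to two coding schemes for the classical-quantum relay channel.
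\end{abstract}

\section{Introduction}\label{sec:intro}
Packing arguments bound the probability that a random codebook contains a wrong codeword which explains the channel output~\cite{ElGamalKim}. When there are several messages, the wrong codewords are sorted by their \emph{error pattern}, the set of messages in which they differ from the transmitted one. Classically, each pattern can be bounded on its own. Here is the statement for a multiple access channel (MAC). It is proved for two senders in~\cite{Gallager}, and the argument is the same for any number.

\begin{lem}[Classical packing bound]\label{lem:classical}
Let $k$ senders use independent random codebooks, with message sets $M_1,\dots,M_k$, over a channel $p(y|x_1,\dots,x_k)$. For each nonempty $T\subseteq[k]$ and $s\in[0,1]$, the probability that the maximum likelihood decoder has error pattern $T$ is at most
\[
\Big(\prod_{j\in T}|M_j|\Big)^s\ \EE_{X_{\overline T}}\sum_y\Big(\EE_{X_T}\,p(y|X)^{\frac1{1+s}}\Big)^{1+s}.
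\]
\end{lem}

A receiver who wants only the messages in a set $W$ adds up these bounds over the patterns that meet $W$. The other messages may be decoded badly, or not at all. This is called \emph{nonunique decoding}. It is a basic tool for interference networks~\cite{BEK}, and it allows different users to have different error exponents~\cite{Weng}.

Ding, Gharibyan, Hayden, and Walter~\cite{DGHW} derived a quantum multiparty packing lemma from Sen's joint typicality lemma~\cite{Sen}. Their bound on the error has the form
\begin{equation}\label{eq:old}
f(\ell,\eps)+4\sum_{T\neq\emptyset}|M_T|\,2^{-D_H^\eps(\rho\|\sigma_T)},
\end{equation}
where $f(\ell,\eps)$ is $\eps^{1/3}$ times a factor doubly exponential in the number $\ell$ of encoding systems. The remaining notation is defined below. The sum contains every pattern of the decoded messages. An unwanted message can be left out of it only if the receiver has a correct guess for that message, or ignores its codebook.

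In this paper we prove a quantum packing lemma for an arbitrary set $W$ of wanted messages, with no guess for the others. One decoder, the pretty good measurement, serves all $W$ at once, and the encoding systems may be quantum. The main bound contains only the patterns that meet $W$. For memoryless channels it gives the exponents of Lemma~\ref{lem:classical}, with a separate $s\in[0,1]$ for each pattern and with the sandwiched R\'enyi divergence in place of the classical one.

One might hope for the larger Petz divergence, which governs point-to-point coding~\cite{Renes,LiYang,ChengLiu}. We show that the lemma would then be false. In fact, for every classical-quantum (c-q) channel, the sandwiched exponent is the exact random coding exponent against the worst member of a class of zero-rate unitary interferers. A second bound describes how the unwanted messages affect the wanted ones when they are themselves nearly decodable. When all messages are wanted, it replaces $f(\ell,\eps)$ in~\eqref{eq:old} by $12\cdot3^k\eps$ for $k$ messages, at the price of a larger coefficient in the sum. Our gains concern error probabilities, and we claim no new capacity bounds.

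Sen's lemma also provides unions of tests, the tool needed for nonunique decoding, with errors that are fractional powers of $\eps$~\cite{Sen,Sen2}. Wilde~\cite{Wilde} recently simplified the construction for decoding all messages, removed the doubly exponential constant, and included entanglement assistance. Kubo and Nagaoka~\cite{KuboNagaoka} gave another simultaneous decoder for two senders, and Hayashi and Cai~\cite{HayashiCai} obtained exponents for universal superposition and two-sender codes. For a single message, the sandwiched exponent is due to Beigi and Tomamichel~\cite{BT}, whose decoder is the base case of our proof. Watanabe, Hayashi, Matsuura, and Cheng~\cite{Watanabe} found a related loss of reliability, also involving the sandwiched divergence, in universal point-to-point coding. We are not aware of an earlier quantum bound that recovers the exponents of Lemma~\ref{lem:classical} for an arbitrary subset of the messages.

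The main new step is a chain rule that absorbs the unwanted messages into the channel one at a time. Each step has to reconcile only two constraints, and these are nested. We therefore never smooth arbitrary overlapping marginals at once, a problem discussed in~\cite{DrescherFawzi,Collins}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lemma} states the lemma, its asymptotic form, and the sense in which it is optimal. Section~\ref{sec:relay} treats the relay channel, Section~\ref{sec:proof} proves the lemma, and Section~\ref{sec:concl} concludes. The optimality statement is proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}
All alphabets are finite, all Hilbert spaces are finite dimensional, and $\log$ is base two. We write $\{X\le c\}$ for a spectral projector and $X_+$ for the positive part. For a vector $\phi$, not necessarily normalized, $\phi_S$ is the marginal of $\ket\phi\!\bra\phi$ on $S$. Below, $\rho_{SK}$ is a state whose marginal $\tau_S$ has full rank.

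\smallskip\noindent\textbf{Two operator inequalities:}
Let $h(x)=x/(1+x)$, which is operator monotone. For $G\ge0$ and vectors $v,g$, completing the square gives
\begin{equation}\label{eq:var}
\bra v h(G)\ket v\le\norm{v-g}^2+\bra gG\ket g,\quad\text{with equality at }g=(I+G)^{-1}v.
\end{equation}
For every projector $\Pi$ we also have
\begin{equation}\label{eq:compress}
(I+\Pi G\Pi)^{-1}\le(I-\Pi)+(I+G)^{-1}.
\end{equation}
To see this, write $\bra v(I+G)^{-1}\ket v=\max_g\,[2\,\mathrm{Re}\langle g|v\rangle-\bra g(I+G)\ket g]$ and restrict $g$ to the range of $\Pi$.

\smallskip\noindent\textbf{One-shot quantities:}
As usual, $2^{-D_H^\eps(\rho\|\sigma)}$ is the minimum of $\tr[F\sigma]$ over $0\le F\le I$ with $\tr[F\rho]\ge1-\eps$. For $N>0$ put
\begin{equation}\label{eq:kappa}
\kappa_S(N)=\min_{0\le F\le I}\big\{\tr[(I-F)\rho]+N\tr[F(\tau_S\ot\rho_K)]\big\}
\le\eps+N2^{-D_H^\eps(\rho\|\tau_S\ot\rho_K)}.
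\end{equation}
The map $\cE_S[H]=\tr_S[\tau_S^{1/2}H\tau_S^{1/2}]$ is unital and completely positive. It averages over an independent codeword. Our main quantity is
\begin{equation}\label{eq:Delta}
\Delta_S(N)=\min\big\{\tr[\rho\,(I+H)^{-1}]:\ H\ge0,\ N\cE_S[H]\le I_K\big\}.
\end{equation}
One can read $H$ as the odds in favor of a codeword. The constraint says that $N$ independent codewords have total odds at most one on average. Both quantities are nondecreasing in $N$.

\smallskip\noindent\textbf{Sandwiched R\'enyi information:}
Let $\wt Q_\alpha(\rho\|\sigma)=\tr\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha$ and $\wt D_\alpha=\frac1{\alpha-1}\log\wt Q_\alpha$. The divergence $\wt D_\alpha$ is nondecreasing in $\alpha$ and satisfies data processing for $\alpha\ge1/2$, and $\wt Q_\alpha$ is jointly concave for $1/2\le\alpha\le1$~\cite{MLDSFT,FrankLieb}. Define
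\[
\wt I_\alpha(S;K)=\inf_{\sigma_K}\wt D_\alpha(\rho_{SK}\|\tau_S\ot\sigma_K),
\]
where the infimum is over states. We use three facts from~\cite{HT}. First, $\wt I_\alpha$ is additive on tensor products for $\alpha\ge1/2$. Second, it tends to $I(S;K)$ as $\alpha\to1$. Third, if $E$ purifies $\rho_{SK}$, then
\begin{equation}\label{eq:duality}
\wt I_\alpha(S;K)=-\inf_{\sigma_E}\wt D_\beta(\rho_{SE}\|\tau_S^{-1}\ot\sigma_E)
\quad\text{for }\tfrac12<\alpha<1,\ \ \tfrac1\alpha+\tfrac1\beta=2.
\end{equation}

\smallskip\noindent\textbf{Pretty good measurement:}
For equiprobable states $\omega_m$ with sum $\Sigma$, the pretty good measurement (PGM) has elements $\Sigma^{-1/2}\omega_m\Sigma^{-1/2}$ on the support of $\Sigma$. Its average error is at most twice that of the best measurement~\cite{BarnumKnill}.

\section{Quantum Multiparty Packing Lemma}\label{sec:lemma}
We first describe the codes. The example to keep in mind is the two-sender MAC, in which sender $j$ has one independent codeword for each element of $M_j$. We treat each codeword as a register held by the receiver. This covers random codebooks, where the register is classical, and position-based codes~\cite{AJW,QWW}, where it is half of an entangled state.

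A \emph{packing network} consists of
\begin{enumerate}
\item message sets $M_j$ for $j\in J$, where $|J|=k$;
\item a finite set $V$ of vertices, each with a system $A_v$, a full-rank state $\tau_v$, and a set $\ind(v)\subseteq J$;
\item a state $\rho_{AB}$ on $A=\bigotimes_vA_v$ and an output system $B$, with $\rho_A=\bigotimes_v\tau_v$.
\end{enumerate}
Write $M_T=\prod_{j\in T}M_j$ and $M=M_J$. The codebook contains one copy of $A_v$ for each element of $M_{\ind(v)}$, so a message $m\in M$ selects one copy at every vertex. When $m$ is sent, the selected copies and $B$ are in the state $\rho_{AB}$, and every other copy of $A_v$ is independently in the state $\tau_v$. Call the total state $\omega_m$.

The message is uniform, and the receiver applies the PGM of the states $\omega_m$ to obtain $\hat m$. For $W\subseteq J$ let
\[
p_e(W)=\Pr[\hat m_j\ne m_j\text{ for some }j\in W].
\]
Permuting a message set only permutes registers, so the conditional error is the same for every $m$.

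For a pattern $T\subseteq J$, let $S_T$ be the product of those $A_v$ with $\ind(v)\cap T\ne\emptyset$, and let $K_T$ consist of the other $A_v$ together with $B$. We write $\Delta_T$ and $\kappa_T$ for the quantities of Section~\ref{sec:prelim} with $S=S_T$ and $K=K_T$, and we set $\sigma_T=\tau_{S_T}\ot\rho_{K_T}$.

The multiplex Bayesian networks of~\cite{DGHW} are a special case. There, $X_v$ is drawn conditionally on its parents in a directed acyclic graph, and $\ind(v)$ contains the index sets of those parents. Let $A_v$ be a random table holding an independent sample of $X_v$ for each value of the parents. The tables are independent, and reading them in topological order produces a codebook with the law prescribed in~\cite{DGHW}. A correctly guessed message is fixed and deleted from $J$. The PGM then acts separately for each codebook, and $p_e(W)$ is the codebook average of its error. By data processing, our $D_H^\eps(\rho\|\sigma_T)$ is at least the corresponding quantity in~\cite{DGHW}.

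\begin{lem}[One-shot packing lemma for nonunique decoding]\label{lem:main}
For every packing network with $k$ messages and every nonempty $W\subseteq J$, the following hold.

\emph{(a)} For every integer $r\ge1$, with $L=6(r+2)$,
\begin{equation}\label{eq:mainA}
p_e(W)\le k\,8^k\Big[2^{k-2r}+\sum_{T\cap W\ne\emptyset}\Delta_T\big(L^{k-1}|M_T|\big)\Big].
\end{equation}
Each term can be estimated separately. For $N>0$, $s\in[0,1]$, and $\eps\in[0,1)$,
\begin{align}
\Delta_T(N)&\le\big(N\,2^{-\wt I_{1/(1+s)}(S_T;K_T)}\big)^s,\label{eq:renyi}\\
\Delta_T(N)&\le\eps+2\big(N\,2^{-D_H^\eps(\rho\|\sigma_T)}\big)^{1/2}.\label{eq:DH}
\end{align}

\emph{(b)} Let
\[
\eta=\sum_{T\cap W\ne\emptyset}2^{|T|}\kappa_T(|M_T|),\qquad
\eta'=\sum_{\emptyset\ne T\subseteq J\setminus W}2^{|T|}\kappa_T(|M_T|).
\]
Then
\begin{equation}\label{eq:mainB}
p_e(W)\le12\,\eta+20\sqrt{\eta\,\min\{1,\eta'\}}.
\end{equation}
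\end{lem}

\begin{remark*}
For $W=J$ we have $\eta'=0$, and~\eqref{eq:mainB} gives
\[
p_e(J)\le12\cdot3^k\eps+12\sum_{T\ne\emptyset}2^{|T|}|M_T|\,2^{-D_H^\eps(\rho\|\sigma_T)}.
\]
Unlike in~\eqref{eq:old}, the first term is linear in $\eps$ and does not depend on the number of encoding systems. The larger coefficient in the sum costs fewer than $|T|+2$ bits in the constraint for $T$.
\end{remark*}

\begin{remark*}
The receiver may also treat some unwanted messages as noise, by discarding all registers that depend on them. This gives a smaller packing network. The estimate of $(m_j)_{j\in W}$ produced by the original PGM is itself a PGM, namely that of the states averaged over the other messages. It therefore satisfies the bounds for every such smaller network, up to a factor of two.
\end{remark*}

\begin{lem}[Asymptotic packing lemma for nonunique decoding]\label{lem:asympt}
Replace $\rho_{AB}$ and $\tau_v$ by their $n$-fold tensor powers, and suppose $|M_j|\le2^{nR_j}$. Put
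\[
E_T=\sup_{0\le s\le1}s\Big(\wt I_{1/(1+s)}(S_T;K_T)-\sum_{j\in T}R_j\Big).
\]
There is a constant $C$, independent of $n$, such that for all nonempty $W\subseteq J$,
\[
p_e(W)\le C\,n^{k-1}\,2^{-n\min_{T\cap W\ne\emptyset}E_T}.
\]
Moreover, $E_T>0$ whenever $\sum_{j\in T}R_j<I(S_T;K_T)$.
\end{lem}

For a multiplex Bayesian network, let $X$ collect the variables whose index sets meet $T$, and let $Z$ collect the others. The parents of a variable in $Z$ also lie in $Z$. Hence, given the tables of $Z$, the variable $X$ has law $p_{X|Z}$. By data processing we may take $\sigma_K$ classical on these tables. Optimizing its weights by H\"older's inequality shows that $E_T$ equals
\begin{equation}\label{eq:cq}
E_R(X;B|Z):=\sup_{0\le s\le1}\Big\{-\log\EE_Z\max_{\sigma_B}\Big(\EE_{X|Z}\,\wt Q_{\frac1{1+s}}\big(\rho_B^{(X,Z)}\big\|\sigma_B\big)\Big)^{1+s}-sR\Big\}
\end{equation}
at $R=\sum_{j\in T}R_j$. This is positive for $R<I(X;B|Z)$. For a classical MAC it is the exponent given by Lemma~\ref{lem:classical}.

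We next show that the exponent~\eqref{eq:cq} cannot be raised in the one-shot lemma, whatever the channel of the wanted message. Fix a c-q channel $x\mapsto\rho^{(x)}$ with output dimension $d_B$, a distribution $p_X$, and $R\ge0$. Put $\nu=(n+1)^{d_B}$. The first sender has $\lceil2^{nR}\rceil+1$ codewords drawn independently from $p_X^{\ot n}$. The second has $\nu^2$ codewords drawn independently and uniformly from $\mathbb Z_\nu$. Given a unitary $U$ on $B^n$ with $U^\nu=I$, the inputs $(x^n,y)$ produce the output $U^y\rho^{(x^n)}U^{-y}$. The receiver knows $U$ and both codebooks. Let $p_n(U)$ be the least error for the first message over all measurements, averaged over the codebooks.

\begin{prp}[Optimality]\label{prp:opt}
For every c-q channel, every $p_X$, and every $R\ge0$,
\[
\lim_{n\to\infty}-\frac1n\log\sup_Up_n(U)=E_R(X;B).
\]
\end{prp}
\begin{proof}
See the Appendix.
\end{proof}

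With a correct guess for the second message, the receiver could undo $U^y$ and obtain the Petz exponent~\cite{ChengLiu}
\[
\max_{0\le s\le1}\Big\{-\log\tr\big(\EE\,(\rho^{(X)})^{\frac1{1+s}}\big)^{1+s}-sR\Big\}.
\]
By convexity of $\tr(\cdot)^{1+s}$, the Petz exponent of the pattern $\{1,2\}$ is at least as large. A Petz version of~\eqref{eq:mainA} and~\eqref{eq:renyi} would thus promise this exponent without the guess. That is impossible in general. For the equiprobable states $\frac{\sqrt3}2\ket0\pm\frac12\ket1$ and $R=0$, the Petz exponent is $\log\frac85$, whereas $E_0(X;B)=\log\frac43$.

\begin{example*}
The same loss occurs for a memoryless MAC. Let $0<t<1/4$ and $d\ge t^{-2}$. Take $X_1$ uniform on the signed basis vectors $\pm e_1,\dots,\pm e_d$ of $\mathbb C^d$, and let $X_2$ be a uniform sign. The output is the pure state
\[
\sqrt{1-t}\;x_1\oplus\sqrt t\;x_2\in\mathbb C^d\oplus\mathbb C.
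\]
Let $W=\{1\}$, $|M_1|=2$, and $|M_2|=4^n$. If $x_1$ is resampled, with or without $x_2$, the mean squared overlap of the two outputs is $(1-t)^2/d+t^2\le2t^2$. A Petz version of Lemma~\ref{lem:asympt} would therefore give an exponent of at least $2\log\frac1t-3$.

However, with probability tending to one, every sign string occurs in the second codebook at least $2^{n-1}$ times. The state averaged over $m_2$ then dominates half the output of $n$ erasure channels with erasure probability $t$. So every decoder has average error at least $t^n/8$ for large $n$, and the true exponent is at most $\log\frac1t$. Lemma~\ref{lem:asympt} with $s=1$ gives at least $\log\frac1t-2$, because the output averaged over $x_1$ has largest eigenvalue $t$.

A variant shows that the geometric mean in~\eqref{eq:mainB} is needed. Take $n=1$ and $|M_1|=|M_2|=2$, and append to each input a uniform label from a large set. With probability $\pi$ the channel acts as before. Otherwise it reveals both inputs in an orthogonal subspace. Using support projectors as tests, we get $\eta=O(\pi t^2)$ and $\eta'=O(\pi)$ once the label sets are large enough, so~\eqref{eq:mainB} is $O(\pi t)$. The two signs in the second codebook differ with probability $1/2$, so every decoder has error at least $\pi t/4$.
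\end{example*}

\section{Application to the Classical-Quantum Relay Channel}\label{sec:relay}
A c-q relay channel maps the inputs $x_1$ of the sender and $x_2$ of the relay to a state $\rho_{B_2B_3}^{(x_1x_2)}$. The relay receives $B_2$ and the receiver $B_3$. We use the block Markov codebooks of~\cite{DGHW}, with $b$ blocks of $n$ channel uses and an independent codebook in each block. Messages with index $0$ or $b$ are fixed, so the overall rate is $(b-1)/b$ times the rate per block. Error probabilities are averaged over codebooks, and $C$ denotes a constant independent of $n$ and $b$. Variables not displayed in~\eqref{eq:cq} are averaged over.

\subsection{Multihop Scheme}
In the multihop scheme of~\cite{DGHW}, the receiver treats the sender's signal as noise. We also allow it to decode that signal nonuniquely.

\smallskip\noindent\textbf{Code and encoding:} Fix $p_{X_1}p_{X_2}$ and a rate $R$. In block $j$ the sender transmits $x_1^n(m_j)$. The relay transmits $x_2^n(\tilde m_{j-1})$, where $\tilde m_{j-1}$ is its previous estimate.

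\smallskip\noindent\textbf{Decoding:} The relay knows its own input and decodes $m_j$ from its output in block $j$. The receiver decodes $m_{j-1}$ from block $j$, with $m_j$ unwanted.

\smallskip\noindent\textbf{Error analysis:} Consider the ideal process in which the relay always forwards the true message. All measurements act on disjoint systems, and the real and ideal processes give the same probability to the event that every estimate is correct. We may therefore apply the union bound in the ideal process. At the receiver, the patterns that count are ``$m_{j-1}$ only'' and ``both messages.'' Lemma~\ref{lem:asympt} and the second remark of Section~\ref{sec:lemma} give the following.

\begin{prp}[Multihop]
The error probability of this scheme is at most $Cbn\,2^{-nE}$, where
\[
E=\min\Big\{E_R(X_1;B_2|X_2),\ \max\big\{E_R(X_2;B_3),\ \min\{E_R(X_2;B_3|X_1),E_{2R}(X_1X_2;B_3)\}\big\}\Big\}.
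\]
\end{prp}

The exponent $E_R(X_1;B_3|X_2)$ of the direct link does not appear. It would enter any bound that required the receiver to decode both messages.

\subsection{Partial Decode-Forward Scheme}
Here the message of block $j$ has a relayed part $p_j$ of rate $R_p$ and a direct part $q_j$ of rate $R_q$. The lemma gives the relayed part its own guarantee.

\smallskip\noindent\textbf{Code and encoding:} Fix $p_{UX_1X_2}$. In block $j$, generate $x_2^n(p_{j-1})$, then $u^n(p_{j-1},p_j)$, and then $x_1^n(p_{j-1},p_j,q_j)$, each conditionally on the preceding ones. The sender transmits $x_1^n$, and the relay transmits $x_2^n(\tilde p_{j-1})$.

\smallskip\noindent\textbf{Decoding:} The relay decodes $p_j$ using its estimate of $p_{j-1}$, with $X_1$ averaged out. The receiver works backward. Given its estimate of $p_j$, it applies the PGM for $(p_{j-1},q_j)$ to block $j$.

\smallskip\noindent\textbf{Error analysis:} Only estimates of the $p_j$ are passed between blocks, so we compare with the ideal process in which their true values are passed. A pattern containing $p_{j-1}$ changes all three codewords and has rate at most $R_p+R_q$. The remaining pattern changes only $x_1^n$. Applying Lemma~\ref{lem:asympt} to the same measurement with two choices of $W$ gives the following.

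\begin{prp}[Partial decode-forward]
Let
\[
E_p=\min\{E_{R_p}(U;B_2|X_2),\,E_{R_p+R_q}(X_1X_2;B_3)\},\qquad E_q=E_{R_q}(X_1;B_3|UX_2).
\]
The probability that some $p_j$ is decoded incorrectly is at most $Cbn\,2^{-nE_p}$, even if $E_q=0$. The probability of any error is at most $Cbn\,2^{-n\min\{E_p,E_q\}}$.
\end{prp}

\section{Proof of the Quantum Multiparty Packing Lemma}\label{sec:proof}
Part (a) rests on two lemmas. We state them, derive~\eqref{eq:mainA} and Lemma~\ref{lem:asympt}, and then prove them together with~\eqref{eq:renyi} and~\eqref{eq:DH}. Part (b) has an independent proof, which comes last.

Given a packing network and $i\in J$, we \emph{absorb} message $i$ as follows. If $i\in\ind(v)$, replace $A_v$ and $\tau_v$ by $|M_i|$ copies. Delete $i$ from $J$ and from all index sets. Replace $\rho$ by
\[
\rho'=\frac1{|M_i|}\sum_{m\in M_i}\rho^{[m]},
\]
where $\rho^{[m]}$ uses the $m$th copies for the state $\rho$ and puts the other copies in the states $\tau_v$. The result is a packing network with the same codebook registers. Its message states are the original ones averaged over $m_i$.

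\begin{lem}[Chain rule]\label{lem:chain}
Let $\Delta'$ refer to the network obtained by absorbing $i$. For nonempty $T\subseteq J\setminus\{i\}$, $N>0$, an integer $r\ge1$, and $L=6(r+2)$,
\[
\Delta'_T(N)\le8\,\Delta_T(LN)+8\,\Delta_{T\cup\{i\}}(LN|M_i|)+4^{-r}.
\]
\end{lem}

\begin{lem}[One message]\label{lem:one}
If $J=\{j\}$, some measurement has average error at most $2\Delta_{\{j\}}(|M_j|)$.
\end{lem}

\begin{proof}[Proof of~\eqref{eq:mainA}]
Fix $j\in W$ and absorb the other $k-1$ messages in turn. The $j$th component of the original PGM is the PGM of the resulting network. By Lemma~\ref{lem:one} and~\cite{BarnumKnill}, $p_e(\{j\})$ is at most four times the value of $\Delta_{\{j\}}(|M_j|)$ in that network. Now apply Lemma~\ref{lem:chain} in $k-1$ rounds. Each round doubles the number of terms and multiplies their coefficient by $8$, so
\[
p_e(\{j\})\le4\cdot8^{k-1}\sum_{T\ni j}\Delta_T(L^{k-1}|M_T|)+4\cdot4^{-r}\sum_{l=0}^{k-2}16^l.
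\]
All the estimates $\hat m_j$ come from one measurement, so the union bound over $j\in W$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:asympt}]
Let $E=\min_{T\cap W\ne\emptyset}E_T$ and $r=\lceil nE/2\rceil+1$. Then $L=O(n)$ and $4^{-r}\le2^{-nE}$. By~\eqref{eq:renyi} and additivity, the term for $T$ in~\eqref{eq:mainA} is at most $L^{k-1}2^{-nE_T}$. The last assertion follows by taking $s$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
We use the measurement of~\cite{BT}. Let $S=S_{\{j\}}$, and let $H$ be feasible in~\eqref{eq:Delta} for $N=|M_j|$. By continuity it suffices to treat $H>0$. Let $H_m$ be $H$ acting on the registers selected by $m$ and on $B$, and put $\Sigma=\sum_mH_m$. The operators
\[
Q_m=\int_0^\infty(\Sigma+t)^{-1}H_m(\Sigma+t)^{-1}\,dt
\]
form a POVM. The operator $I-Q_m$ is the derivative of $\ln$ at $\Sigma$ in the direction $\Sigma-H_m$. Operator concavity therefore gives $I-Q_m\le\ln\Sigma-\ln H_m$.

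Apply $\cE_S$ to every copy of $S$ except the $m$th. This sends $\Sigma$ to $H+(N-1)\cE_S[H]\le H+I$, and it sends $I-Q_m$ to an operator $0\le X\le I$. The error given $m$ is $\tr[\rho X]$. By the operator Jensen inequality,
\[
X\le\ln(H+I)-\ln H\le H^{-1}.
\]
Hence $X^{1/2}(I+H)X^{1/2}\le2I$, which is equivalent to $X\le2(I+H)^{-1}$.
\end{proof}

For the chain rule we need a second description of $\Delta$. Fix a purification $\xi$ of $\rho$, with purifying system $E$. A \emph{pair} consists of a vector $\phi$ in the same space as $\xi$ and an operator $Y>0$ on $E$. Its \emph{cost} is $\norm{\xi-\phi}^2+\tr Y$. We associate with it the operator
\[
H(\phi,Y)=\tr_E\big[Y^{-1/2}\ket\phi\!\bra\phi Y^{-1/2}\big].
\]

\begin{lem}\label{lem:pair}
For $H=H(\phi,Y)$, the value $\tr[\rho(I+H)^{-1}]$ is at most the cost of the pair, and
\begin{equation}\label{eq:equiv}
N\cE_S[H]\le I\quad\Longleftrightarrow\quad N\phi_{SE}\le\tau_S^{-1}\ot Y.
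\end{equation}
Moreover, $\Delta_S(N)$ is the infimum of the costs of the pairs that satisfy these conditions.
\end{lem}
\begin{proof}
The two marginals of $(\tau_S^{1/2}\ot Y^{-1/2})\phi$, on $K$ and on $SE$, have the same norm. The first is $\cE_S[H]$, which proves~\eqref{eq:equiv}.

Now regard vectors as matrices with rows indexed by $SK$ and columns by $E$. Then $\xi\xi^\dagger=\rho$ and $H=\phi\,(Y^{\mathsf T})^{-1}\phi^\dagger$. For any matrix $g$, completing the square gives
\[
\min_y\big\{\norm{\xi-gy}_2^2+\norm y_2^2\big\}=\tr[\rho(I+gg^\dagger)^{-1}].
\]
Taking $y=(Y^{\mathsf T})^{1/2}$ and $g=\phi y^{-1}$ proves the first claim. Conversely, let $H_0$ be feasible in~\eqref{eq:Delta}, let $g=H_0^{1/2}$, and let $y$ be the minimizer. Put $\phi=gy$ and $Y^{\mathsf T}=y^\dagger y+\delta I$. Then $H(\phi,Y)\le H_0$, and the cost tends to $\tr[\rho(I+H_0)^{-1}]$ as $\delta\downarrow0$.
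\end{proof}

We modify pairs with the smoothing operator of Datta and Renner~\cite{DattaRenner}. For $\Omega>0$ and $Z\ge0$ on $SE$, let $c=\Omega^{1/2}(\Omega+Z)^{-1/2}$, so that $c(\Omega+Z)c^\dagger=\Omega$. If $\phi_{SE}\le\mu(\Omega+Z)$, then
\begin{equation}\label{eq:smooth}
(c\phi)_{SE}\le\mu\Omega,\qquad c\,\Omega c^\dagger\le\Omega,\qquad
\norm{\phi-c\phi}^2\le\mu\norm{\sqrt{\Omega+Z}-\sqrt\Omega}_2^2\le\mu\tr Z.
\end{equation}
The last step uses $\sqrt{\Omega+Z}\ge\sqrt\Omega$.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Write $S=S_T$, $S_{T\cup\{i\}}=SC$, and $K=K_{T\cup\{i\}}$. Every vertex of $C$ depends on $i$, and no vertex of $K$ does. Put $N_1=LN$ and $N_2=LN|M_i|$.

\emph{Step 1: merging the two constraints.} We claim that some $H\ge0$ satisfies
\begin{equation}\label{eq:merge}
N_1\cE_S[H]\le2I,\qquad N_2\cE_{SC}[H]\le I,\qquad
\tr[\rho(I+H)^{-1}]\le8\Delta_S(N_1)+8\Delta_{SC}(N_2).
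\end{equation}
Take pairs $(\phi_1,Y_1)$ and $(\phi_2,Y_2)$ that satisfy~\eqref{eq:equiv} for $(S,N_1)$ and $(SC,N_2)$, respectively. Let $\delta_l=\norm{\xi-\phi_l}$, and set
\[
Y=Y_1+Y_2,\qquad\Omega=\tau_S^{-1}\ot Y/N_1,\qquad Z=(\phi_2-\phi_1)_{SE}.
\]
Since $(\phi_1)_{SE}\le\Omega$, we have $(\phi_2)_{SE}\le2(\Omega+Z)$. We also have $(\phi_2)_{SCE}\le(N_1/N_2)\,\Omega\ot\tau_C^{-1}$. Let $\phi=c\phi_2$. The operator $c$ does not act on $C$, so~\eqref{eq:smooth} gives
\[
\phi_{SE}\le2\Omega,\qquad\phi_{SCE}\le(N_1/N_2)\,\Omega\ot\tau_C^{-1},\qquad
\norm{\xi-\phi}\le\delta_2+\sqrt2(\delta_1+\delta_2).
\]
By Cauchy--Schwarz, the square of the last bound is at most $8(\delta_1^2+\delta_2^2)$. So the cost of $(\phi,Y)$ is at most eight times the sum of the two original costs. By Lemma~\ref{lem:pair}, $H(\phi,Y)$ satisfies the two constraints in~\eqref{eq:merge}. These constraints define a compact set, so optimizing the two pairs proves the claim.

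\emph{Step 2: a tail bound for the total odds.} Let $a=N_1\cE_S[H]$, an operator on $CK$. Then $0\le a\le2I$ and $\cE_C[a]\le I/|M_i|$. Let $a_m$ be $a$ acting on the copy $C_m$ and on $K$, and put
\[
G=\sum_{m\in M_i}a_m,\qquad\Pi=\{G\le L\}.
\]
We claim that $\tr[\rho^{[m]}(I-\Pi)]\le4^{-r}$ for every $m$.

Attach a purifying system to each $C_m$. Let $P_m$ project onto a fixed purification of $\tau_C$ on these two systems, and let $\mathsf N=\sum_m(I-P_m)$. Since $a_m\ge0$,
\[
a_m\le3P_ma_mP_m+\tfrac32(I-P_m)a_m(I-P_m)\le\frac3{|M_i|}I+3(I-P_m),
\]
where we used $P_ma_mP_m=P_m\ot\cE_C[a]$. Thus $G\le3(I+\mathsf N)$.

Let $\mathcal H_l$ be the range of $\{\mathsf N\le l\}$. The operator $a_m$ commutes with $P_{m'}$ for $m'\ne m$, so $G$ maps $\mathcal H_l$ into $\mathcal H_{l+1}$. Its norm on $\mathcal H_l$ is therefore at most the norm of its compression to $\mathcal H_{l+1}$, which is at most $3(l+2)$. This is at most $L/2$ for $l\le r$. With an additional reference system, $\rho^{[m]}$ has a purification $\chi\in\mathcal H_1$, because all copies of $C$ other than the $m$th are independently in the state $\tau_C$. Hence
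\[
\norm{(I-\Pi)\chi}\le L^{-r}\norm{G^r\chi}\le2^{-r},
\]
which proves the claim.

\emph{Step 3: the odds for the new network.} Let $H_m$ be $H$ acting on the systems that carry $\rho$ in $\rho^{[m]}$, and put $H'=\Pi\big(\sum_mH_m\big)\Pi$. Let $S'$ be the system $S_T$ of the new network. Then $N_1\cE_{S'}[H_m]=a_m$, and $\Pi$ does not act on $S'$. So $N\cE_{S'}[H']=\Pi G\Pi/L\le I$, and $H'$ is feasible. Since $H'\ge\Pi H_m\Pi$, inequality~\eqref{eq:compress} gives
\[
\tr[\rho^{[m]}(I+H')^{-1}]\le4^{-r}+\tr[\rho(I+H)^{-1}].
\]
Averaging over $m$ and using~\eqref{eq:merge} completes the proof.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:renyi} and~\eqref{eq:DH}]
Write $S=S_T$ and $K=K_T$. Let $0<s<1$ and $\beta=1/(1-s)$. For a full-rank state $\sigma_E$, put $X=\tau_S^{-1}\ot\sigma_E$ and $D=\wt D_\beta(\rho_{SE}\|X)$. Let $\lambda$ be the slope at $N$ of the concave function $x\mapsto(2^Dx)^s$. For every projector $P$, data processing gives
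\[
\tr[P\rho_{SE}]\le(2^D\tr[PX])^s\le(2^DN)^s+\lambda(\tr[PX]-N).
\]
Thus $Z=(\rho_{SE}-\lambda X)_+$ has trace at most $(2^DN)^s-\lambda N$. Apply~\eqref{eq:smooth} to $\xi$, with $\Omega=\lambda X$ and $\mu=1$. The pair $(c\xi,\lambda N\sigma_E)$ satisfies~\eqref{eq:equiv} and costs at most $(2^DN)^s$. Taking the infimum over $\sigma_E$ and using~\eqref{eq:duality} proves~\eqref{eq:renyi} for $0<s<1$. The case $s=0$ is trivial. The case $s=1$ follows by letting $s\uparrow1$, since $\wt I_{1/(1+s)}\ge\wt I_{1/2}$.

For~\eqref{eq:DH}, let $F$ be an optimal test for $D_H^\eps$. For $\lambda>0$, put $\Pi=\{\lambda N\cE_S[F]\le1\}$. Then $H=\lambda\Pi F\Pi$ is feasible, and $\tr[\rho(I-\Pi)]\le\lambda N\tr[F\sigma_T]$. Using~\eqref{eq:compress} and $(I+\lambda F)^{-1}\le I-F+I/\lambda$, we find
\[
\Delta_T(N)\le\lambda N\tr[F\sigma_T]+\eps+1/\lambda.
\]
Optimizing $\lambda$ gives~\eqref{eq:DH}.
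\end{proof}

We turn to part (b). Following Lee and Lami~\cite{LeeLami}, we study the PGM through its block Gram matrix and the Bures $\chi^2$ norm. We split off a part of small trace norm, as in the measured smoothing of Regula and Tomamichel~\cite{RT}. The patterns are separated by inclusion and exclusion, as in multiparty covering and decoupling~\cite{CGB,ColomerWinter}, and eigenvectors are processed in order of weight, as in~\cite{ChengLiu2}.

For positive operators $\omega,\omega'$ define
\[
\norm X_{\omega,\omega'}^2=\sum_{e,e'}\frac{2\,|\bra eX\ket{e'}|^2}{\mu_e+\mu'_{e'}},
\]
where $e,e'$ run over eigenbases of their supports and $\mu_e,\mu'_{e'}$ are the eigenvalues.

\begin{lem}\label{lem:split}
Let $S'$ be a copy of $S$, and put $\omega=\rho_{SK}\ot\tau_{S'}$ and $\omega'=\rho_{S'K}\ot\tau_S$. For $N>0$ there is an operator $b$ on $SK$, vanishing on the kernel of $\rho$, such that $\tr b^\dagger b\le\kappa_S(N)$ and
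\[
\big\lVert\sqrt\omega\sqrt{\omega'}-(b_{SK}\ot\sqrt{\tau_{S'}})^\dagger(b_{S'K}\ot\sqrt{\tau_S})\big\rVert_{\omega,\omega'}^2\le8\kappa_S(N)/N.
\]
\end{lem}
\begin{proof}
Diagonalize $\rho=\sum_i\lambda_i\ket{v_i}\!\bra{v_i}$, with $\lambda_i>0$, and $\tau_S=\sum_ap_a\ket a\!\bra a$. For $\alpha=(i,a)$ let $\ell_\alpha=\lambda_i/p_a$, and let $f_\alpha=\sqrt{p_a}\,(\bra a\ot I)v_i$, a vector in $K$. Order the indices so that $\ell_\alpha$ is nonincreasing, and put
\[
G_\alpha=N\sum_{\beta\le\alpha}\ket{f_\beta}\!\bra{f_\beta},\quad
g_\alpha=(I+G_\alpha)^{-1}f_\alpha,\quad w_\alpha=f_\alpha-g_\alpha,\quad
z_\alpha=\bra{f_\alpha}h(G_\alpha)\ket{f_\alpha}.
\]
By~\eqref{eq:var}, $z_\alpha=\norm{w_\alpha}^2+\bra{g_\alpha}G_\alpha\ket{g_\alpha}$.

Since $\sum_\beta\ell_\beta\ket{f_\beta}\!\bra{f_\beta}=\rho_K$, we have $G_\alpha\le N\rho_K/\ell_\alpha$. Therefore
\begin{equation}\label{eq:zsum}
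\sum_\alpha\ell_\alpha z_\alpha\le\sum_i\lambda_i\bra{v_i}h(N\tau_S\ot\rho_K/\lambda_i)\ket{v_i}\le\kappa_S(N).
\end{equation}
The second inequality is~\eqref{eq:var} with $g=Fv_i$ for an optimal test $F$, together with $F^2\le F$ and $(I-F)^2\le I-F$.

The rank-one update formula gives $N\ket{g_\alpha}\!\bra{g_\alpha}\le(I+G_{\alpha-1})^{-1}-(I+G_\alpha)^{-1}$, where $G_0=0$. Summing, we obtain $N\sum_\alpha\ket{g_\alpha}\!\bra{g_\alpha}\le I$. Let
\[
y_{\beta\alpha}=\langle f_\beta|f_\alpha\rangle-\langle w_\beta|w_\alpha\rangle=\langle f_\beta|g_\alpha\rangle+\langle g_\beta|w_\alpha\rangle.
\]
Then $N\sum_{\beta\le\alpha}|y_{\beta\alpha}|^2\le2z_\alpha$. The matrix $y$ is Hermitian, so~\eqref{eq:zsum} implies
\begin{equation}\label{eq:ysum}
\sum_{\alpha,\beta}\min\{\ell_\alpha,\ell_\beta\}\,|y_{\alpha\beta}|^2\le4\kappa_S(N)/N.
\end{equation}

Define $b=\sum_{\alpha=(i,a)}\sqrt{\ell_\alpha}\,(\ket a\ot\ket{w_\alpha})\bra{v_i}$. The same formula with $f_\alpha$ in place of $w_\alpha$ gives $\sqrt\rho$. By~\eqref{eq:zsum}, $\tr b^\dagger b=\sum_\alpha\ell_\alpha\norm{w_\alpha}^2\le\kappa_S(N)$. For $\alpha=(i,a)$ and $\beta=(i',a')$, consider the eigenvectors $\ket{v_i}_{SK}\ket{a'}_{S'}$ of $\omega$ and $\ket{v_{i'}}_{S'K}\ket a_S$ of $\omega'$. Their eigenvalues are $p_ap_{a'}\ell_\alpha$ and $p_ap_{a'}\ell_\beta$. Between them, the operator in the statement has matrix element $(p_ap_{a'}\ell_\alpha\ell_\beta)^{1/2}y_{\alpha\beta}$. Its squared norm is thus $\sum_{\alpha,\beta}\frac{2\ell_\alpha\ell_\beta}{\ell_\alpha+\ell_\beta}|y_{\alpha\beta}|^2$, which is at most twice the left side of~\eqref{eq:ysum}.
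\end{proof}

\begin{proof}[Proof of~\eqref{eq:mainB}]
Consider the state
\[
\Gamma=\frac1{|M|}\sum_{m,m'}\ket m\!\bra{m'}\ot\sqrt{\omega_m}\sqrt{\omega_{m'}}.
\]
Let $\cP_j$ be the pinching that keeps the blocks with $m_j=m'_j$. Put $\cP_W=\prod_{j\in W}\cP_j$ and $\Lambda=\cP_J\Gamma$. The $(m,m')$ block of $\sqrt\Gamma$ is $|M|^{-1/2}\sqrt{\omega_m}\,\Sigma^{-1/2}\sqrt{\omega_{m'}}$, where $\Sigma=\sum_m\omega_m$. Its squared Hilbert--Schmidt norm is the probability that $m$ is sent and the PGM outputs $m'$. Since $\cP_W$ is an orthogonal projection whose range contains $\sqrt{\cP_W\Gamma}$,
\begin{equation}\label{eq:fid}
p_e(W)=\norm{\sqrt\Gamma-\cP_W\sqrt\Gamma}_2^2\le\norm{\sqrt\Gamma-\sqrt{\cP_W\Gamma}}_2^2\le2(1-\mathsf F^2)\le4(1-\mathsf F).
\end{equation}
Here $\mathsf F=\norm{\sqrt\Gamma\sqrt{\cP_W\Gamma}}_1$, and $\mathsf F^2\le\tr[\sqrt\Gamma\sqrt{\cP_W\Gamma}]$ by H\"older's inequality.

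For $T\ne\emptyset$, the map $\mathcal D_T=\prod_{j\in T}(\mathrm{id}-\cP_j)\prod_{j\notin T}\cP_j$ keeps the blocks in which $m$ and $m'$ differ exactly on $T$. Apply Lemma~\ref{lem:split} with $S=S_T$ and $N=|M_T|$. Let $b_m$ be $\sqrt{\omega_m}$ with its factor $\sqrt\rho$ replaced by $b$, and put
\[
Z_T=\mathcal D_T\Big(\frac1{|M|}\sum_{m,m'}\ket m\!\bra{m'}\ot b_m^\dagger b_{m'}\Big),\qquad X_T=\mathcal D_T\Gamma-Z_T.
\]
The matrix in parentheses is positive with trace $\tr b^\dagger b$, so $\norm{Z_T}_1\le2^{|T|}\kappa_T(|M_T|)$. The operator $X_T$ is supported on the support of $\Lambda$ and has at most $|M||M_T|$ nonzero blocks. Each block is $1/|M|$ times the operator of Lemma~\ref{lem:split}, tensored with the state of the unused registers. It contributes to $\norm{X_T}_{\Lambda,\Lambda}^2$ exactly $1/|M|$ times the squared norm in that lemma. Hence $\norm{X_T}_{\Lambda,\Lambda}^2\le8\kappa_T(|M_T|)$. Different patterns occupy different blocks, so summing gives
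\begin{align*}
\Gamma-\cP_W\Gamma&=X+Z,&\norm X_{\Lambda,\Lambda}^2&\le4\eta,&\norm Z_1&\le\eta,\\
\cP_W\Gamma-\Lambda&=X'+Z',&\norm{X'}_{\Lambda,\Lambda}^2&\le4\eta',&\norm{Z'}_1&\le\eta'.
\end{align*}

The fidelity is attained by a measurement~\cite{FuchsCaves}. Let $\{O_x\}$ be such a POVM for $\Gamma$ and $\cP_W\Gamma$, and let $q,q',q''$ be its outcome distributions on $\Gamma$, $\cP_W\Gamma$, and $\Lambda$. Put $d=\norm{\sqrt q-\sqrt{q'}}$ and $d'=\norm{\sqrt{q'}-\sqrt{q''}}$, so that $d^2=2(1-\mathsf F)$. Let
\[
w_x=\frac{\sqrt{q_x}-\sqrt{q'_x}}{\sqrt{q_x}+\sqrt{q'_x}}\in[-1,1],\qquad O=\sum_xw_xO_x,
\]
with $0/0=0$. Then $O^2\le\sum_xw_x^2O_x$. Cauchy--Schwarz in an eigenbasis of $\Lambda$ gives $|\tr[OX]|\le\norm X_{\Lambda,\Lambda}(\tr[\Lambda O^2])^{1/2}$. Consequently
\[
d^2=\tr[O(X+Z)]\le2\sqrt\eta\,\norm{w\sqrt{q''}}+\eta\le2\sqrt\eta\,\big(d+\min\{1,d'\}\big)+\eta,
\]
where we used $\norm{w\sqrt{q'}}\le d$ and $|w_x|\le1$. The same argument for $q'$ and $q''$ gives $d'^2\le2\sqrt{\eta'}\,d'+\eta'$, so $d'^2\le6\eta'$. Finally, $2\sqrt\eta\,d\le d^2/2+2\eta$ yields
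\[
d^2\le6\eta+4\sqrt{6\eta\min\{1,\eta'\}}.
\]
By~\eqref{eq:fid}, $p_e(W)\le2d^2$, and $8\sqrt6<20$.
\end{proof}

\section{Conclusions}\label{sec:concl}
A quantum receiver can use the codebooks of messages that it neither decodes nor knows, and pay only for the error patterns that affect the messages it wants. The resulting exponents have Gallager's form, with the sandwiched R\'enyi divergence. Proposition~\ref{prp:opt} explains why this divergence appears: an undecoded message can dephase the output, even when its rate is zero.

Two questions remain. The factor $L^{k-1}$ in~\eqref{eq:mainA} is polylogarithmic in the inverse target error, and we do not know whether it can be removed. Also, our optimality results concern worst-case interferers and particular examples. We have not determined the exact exponent of each message in a given memoryless network. It can exceed that of Lemma~\ref{lem:asympt}, as it does when there is no interference.

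\appendix[Proof of Proposition~\ref{prp:opt}]
Write $N=\lceil2^{nR}\rceil$, so that $|M_1|=N+1$.

\emph{Achievability.} Let $H$ be feasible in~\eqref{eq:Delta} for $\rho_{XB}^{\ot n}$, with $S=X^n$ and any size parameter. Then $\sum_y\ket y\!\bra y\ot U^yHU^{-y}$ is feasible for both patterns $\{1\}$ and $\{1,2\}$, with the same parameter and the same value. Apply~\eqref{eq:mainA} with $r=n^2$, and then~\eqref{eq:renyi} to $\rho_{XB}^{\ot n}$. Since $L|M_2|$ is polynomial in $n$, we obtain $p_n(U)\le2^{-nE_R(X;B)+o(n)}$ uniformly in $U$.

The converse has three steps.

\emph{Step 1: the interferer pinches the output.} Fix a full-rank state $\sigma$ on $B$. The state $\sigma^{\ot n}$ has at most $\nu$ eigenprojectors $\Pi_1,\Pi_2,\dots$. Take $U=\sum_le^{2\pi il/\nu}\Pi_l$, so that
\[
\frac1\nu\sum_{y\in\mathbb Z_\nu}U^y\rho^{(x^n)}U^{-y}=\sum_l\Pi_l\rho^{(x^n)}\Pi_l=:\hat\rho^{(x^n)}.
\]
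With probability at least $1-\nu e^{-\nu}\ge1/2$, the second codebook contains every element of $\mathbb Z_\nu$. The output averaged over $m_2$ then dominates $\hat\rho^{(x^n)}/\nu$. Hence $p_n(U)\ge\hat p/(2\nu)$, where $\hat p$ is the optimal error of the first codebook on the channel $\hat\rho$, averaged over that codebook.

\emph{Step 2: a lower bound for flat components.} Suppose that $\hat\rho^{(x^n)}\ge\lambda P^{(x^n)}$, where the $P^{(x^n)}$ are projectors inside a common subspace of dimension $d$. Let $\bar P$ be their mean. We claim that
\begin{equation}\label{eq:flat}
\hat p\ge\tfrac16\,\lambda\,(\tr\bar P)\;h\big(N\tr\bar P/d\big).
\end{equation}
Let $P_m$ be the projector of the $m$th codeword and $G_m=\sum_{m'\ne m}P_{m'}$. Let $\{Q_m\}$ be the optimal decoder, and let $\delta$ be the mean of $\tr[(I-Q_m)P_m]$ over $m$ and the codebook. Then $\lambda\delta\le\hat p$.

For $x,z\ge0$ we have
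\[
x\,h(z)\le2h(x)\,z+(\sqrt x-1)_+^2.
\]
For $x\le1$ this follows from $x\le2h(x)$ and $h(z)\le z$. For $x\ge1$ it follows from $2h(x)\ge1$ and~\eqref{eq:var} with $v=\sqrt x$ and $g=1$. Apply it to the eigenvalues of $G_m$ and $N\bar P$, weighted by the squared overlaps of their eigenvectors. Since $\EE G_m=N\bar P$ and $P_m$ is independent of $G_m$, we obtain
\begin{equation}\label{eq:klein}
N\tr[\bar P\,h(N\bar P)]\le2N\,\EE\tr[P_mh(G_m)]+\EE\tr(\sqrt{G_m}-I)_+^2.
\end{equation}

For the first term, apply~\eqref{eq:var} with $g=Q_mv$ to an orthonormal basis of the range of $P_m$. This gives
\[
\tr[P_mh(G_m)]\le\tr[(I-Q_m)P_m]+\tr[Q_mG_m],
\]
and the right side has mean $2\delta$. For the second term, note that $\operatorname{rank}G_m\le\tr G_m$ and that $P_{m'}\le\sqrt{G_m}$ for $m'\ne m$. Hence
\[
\tr(\sqrt{G_m}-I)_+^2\le2\tr[G_m-\sqrt{G_m}]\le2\sum_{m'\ne m}\tr[(I-Q_{m'})P_{m'}],
\]
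and the right side has mean $2N\delta$. Averaging~\eqref{eq:klein} over $m$ gives $\tr[\bar P\,h(N\bar P)]\le6\delta$. Convexity of $x\mapsto x\,h(Nx)$ now proves~\eqref{eq:flat}.

\emph{Step 3: choosing the component.} Draw $x^n$ from $p_X^{\ot n}$. Then draw a common eigenvector of $\hat\rho^{(x^n)}$ and $\sigma^{\ot n}$, with probability equal to its eigenvalue $\mu$ for the former. Let $q$ be its eigenvalue for the latter, and put $Z=\log(\mu/q)$. For $u<1$,
\[
\lim_{n\to\infty}\frac1n\log\EE\,2^{-uZ}=\varphi(u):=\log\EE\,\wt Q_{1-u}(\rho^{(X)}\|\sigma).
\]
This is the usual pinching formula for the sandwiched divergence~\cite{HT}. It holds because the pinching of a positive operator $A$ dominates $A/\nu$ and is an average of $\nu$ unitary conjugates of $A$, so pinching changes $\tr A^{1-u}$ by at most a polynomial factor. The function $\varphi$ is smooth and convex. Set
\[
f(s,\sigma)=-(1+s)\,\varphi\Big(\frac s{1+s}\Big)-sR.
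\]
Let $s$ maximize $f(\cdot,\sigma)$ on $[0,1]$, and put $u=s/(1+s)$, $z=-\varphi'(u)$, and $\theta=-\varphi(u)-uz$. Differentiation gives
\[
\partial_sf=\theta+z-R,\qquad f=\theta+s\,\partial_sf.
\]
At a maximizer $s\,\partial_sf=(\partial_sf)_+$, so $\max_sf=\theta+(\theta+z-R)_+$.

Tilt the law of $Z$ by the factor $2^{-uZ}$. Since $\varphi$ is differentiable at $u$, Chernoff's bound shows that $Z/n\to z$ in probability under the tilted law. For every $\gamma>0$, the event $|Z-nz|\le n\gamma$ therefore has original probability at least $2^{-n(\theta+\gamma)-o(n)}$. There are at most $\nu$ values of $q$, so for one of them the joint event has probability $w\ge2^{-n(\theta+\gamma)-o(n)}$.

Let $P^{(x^n)}$ project onto the eigenvectors in this joint event. In~\eqref{eq:flat} we can take
\[
\lambda=q\,2^{n(z-\gamma)},\qquad d\le1/q,\qquad\tr\bar P\ge w\,2^{-n(z+\gamma)}/q.
\]
Combining this with Step 1 and letting $\gamma\downarrow0$, we get
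\[
\limsup_{n\to\infty}-\frac1n\log\sup_Up_n(U)\le\theta+(\theta+z-R)_+=\max_{0\le s\le1}f(s,\sigma).
\]
The function $f$ is continuous. It is concave in $s$ because $\varphi$ is convex, and convex in $\sigma$ because $\wt Q_\alpha$ is concave for $1/2\le\alpha\le1$. By Sion's minimax theorem~\cite{Sion}, the infimum of the right side over full-rank $\sigma$ equals $\sup_s\inf_\sigma f(s,\sigma)=E_R(X;B)$. \hfill$\square$

\end{document}
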